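# Transfer Meta-Learning: A Short Proof of the Information-Theoretic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *transfer meta-learning*, a hyperparameter is fitted on tasks that come in part from a *source environment*, and is then used on a task from a *target environment*. The main theorem of Jose, Simeone and Durisi bounds the average *transfer meta-generalization gap* by mutual informations of single tasks and single samples, together with a KL divergence between the environments. This paper gives a short, self-contained proof with the same constants. Source tasks, target tasks and within-task samples are handled by one operation, which replaces an argument of a loss with an independent variable. The cost of a replacement is found by integrating $x\le e^x-1$ once. The accompanying excess-risk bound follows with no further estimate. Finally, an example shows that the PAC-Bayesian and single-draw theorems in the arXiv version of that work fail as stated.

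## I. Introduction

A learning algorithm depends on choices made before it sees data, such as an initialization or a regularizer. *Meta-learning* makes these choices by examining other tasks, which in the classical model follow the same distribution as future tasks [2]. Jose, Simeone and Durisi [1] allowed the two distributions to differ, and called the resulting problem *transfer meta-learning*.

Their central result [1, Thm. 3.1] controls the average difference between the loss on a new target task and the loss seen during meta-training. The bound has one contribution from source tasks, one from target tasks, and one from the samples of the new task. The original proof treats each with its own exponential inequality. Here we obtain all three from one identity and one elementary lemma. Statements and numbering from [1] refer throughout to its arXiv version.

### A. Related Work

Mutual information (MI) bounds on generalization originate with Russo and Zou [3] and Xu and Raginsky [4]. Bu *et al.* [5] localized them to individual samples. Wu *et al.* [6] added a Kullback–Leibler (KL) term for domain shift, and Jose and Simeone [7] treated meta-learning by splitting the gap into two levels.

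The proof in [1] follows the exponential-inequality method of Hellström and Durisi [8]. The shortest alternative we know uses the split of [7], and then quotes [6, Cor. 2] across tasks and [5, Prop. 1] within a task. The analytic work then lies in the quoted results. In [5], it rests on the Donsker–Varadhan formula and an inversion lemma for Legendre duals. Later analyses of meta-learning [9]–[12], including single-step ones, give bounds in terms of other information measures.

Our ingredients have known origins. Lemma 3.1 is a form of the easy direction of the Bobkov–Götze transportation inequality [13], and it underlies [4]–[6]. Direct proofs of its unshifted case appear in [8] and [14, App. D.3.1], and our proof uses the same change of measure. Chu and Raginsky [15] derive generalization bounds, with other constants, by integrating a scalar Young-type inequality. Replacing a sample by a fresh one is familiar from stability arguments [16], and our identity (6) is the split of [1], [7] written in that form.

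### B. Main Contributions

1. We prove [1, Thm. 3.1] at full strength, without quoting any generalization bound or variational formula. The proof consists of identity (6) and Appendices A and B. It makes no distinction between source and target tasks, so it also covers several source environments and dependent tasks.
2. We deduce the variant under pointwise sub-Gaussianity and the excess-risk bound [1, Thm. 3.5]. These take five further exponential inequalities in [1], and none here.
3. We give a counterexample to the two high-probability theorems [1, Thms. 4.1 and 5.1].

The three routes to the main theorem compare as follows.

| Route | Intermediate results | Tools behind them |
|---|---|---|
| [1] | Three exponential inequalities | Four changes of measure, Jensen's inequality, three optimizations |
| Via [5]–[7] | Two generalization theorems | Donsker–Varadhan formula, Legendre inversion for each sign |
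| This paper | One lemma | One change of measure, $x\le e^x-1$, one substitution |

The simplification lies in the arrangement of the argument, since the lemma itself is classical. The saving is substantial relative to [1] and more modest relative to the second route.

### C. Notation

All spaces are standard Borel, all functions are measurable, and logarithms are natural. We write $P_X$ for the law of $X$, $D(\cdot\|\cdot)$ for KL divergence, and $I(\cdot\,;\cdot)$ for MI. An integrable variable $X$ is *$\nu^2$-sub-Gaussian* if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\nu^2/2}$ for every real $\lambda$. In all bounds, terms of weight zero are omitted, and a square root containing an infinite information measure is $+\infty$.

## II. Problem Formulation

### A. Meta-Training

A task $\tau$ specifies a data distribution $P_{Z|\tau}$. A data set is generated by drawing a task and then $M$ independent samples from it. We denote its law by $P_S$ when the task follows the source distribution $P_T$, and by $P'_S$ when it follows the target distribution $P'_T$. In [1], data sets are written $Z^M$.

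Given a hyperparameter $u$ and a data set $s=(z_1,\dots,z_M)$, a *base learner* draws a model from $P_{W|s,u}$. For a loss $l(w,z)\ge0$, its average training loss is

$$
L_t(u|s)=\mathbb E_{P_{W|s,u}}\Big[\frac1M\sum_{j=1}^M l(W,z_j)\Big]. \tag{1}
$$

A *meta-learner* draws $U$ from a kernel $P_{U|S_{1:N}}$. Its input consists of independent data sets $S_1,\dots,S_N$. The first $\beta N$ have law $P_S$ and the others have law $P'_S$, where $\beta\in(0,1)$. For $\alpha\in[0,1]$, the *meta-training loss* is

$$
\mathcal L_t(u|S_{1:N})=\sum_{i=1}^N\omega_iL_t(u|S_i),\qquad
\omega_i=\begin{cases}\dfrac{\alpha}{\beta N},& i\le\beta N,\\[2mm] \dfrac{1-\alpha}{(1-\beta)N},& i>\beta N.\end{cases} \tag{2}
$$

The weights $\omega_i$ sum to one.

### B. Meta-Testing

We place the meta-test experiment on the same probability space. Independently of $(S_{1:N},U)$, draw a task $T\sim P'_T$ and conditionally i.i.d. samples $Z_0,Z_1,\dots,Z_M\sim P_{Z|T}$. Train a model $W\sim P_{W|S_0,U}$ on $S_0=(Z_1,\dots,Z_M)$, using fresh randomness, and keep $Z_0$ for testing. The construction has two properties.

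- **(P1)** $S_0$ has law $P'_S$ and is independent of $U$.
- **(P2)** Given $T=\tau$, the sample $Z_0$ is independent of $W$ and has the same law as each $Z_j$.

The *transfer meta-generalization loss* $\mathcal L'_g(u)$ is the mean of $l(W,Z_0)$ when this experiment is run with the fixed hyperparameter $u$. The *transfer meta-generalization gap* is

$$
\Delta\mathcal L'(u|S_{1:N})=\mathcal L'_g(u)-\mathcal L_t(u|S_{1:N}). \tag{3}
$$

These definitions give

$$
\mathbb E\,\mathcal L'_g(U)=\mathbb E\,l(W,Z_0),\qquad
\mathbb E\,L_t(U|S_0)=\frac1M\sum_{j=1}^M\mathbb E\,l(W,Z_j). \tag{4}
$$

## III. Information-Theoretic Analysis

We first state the assumption and the lemma. We then bound the gap of an arbitrary meta-learner, and specialize the result to empirical minimization.

### A. Assumptions and a Replacement Inequality

**Assumption 3.1.**

(a) For every task $\tau$, the loss $l(W,Z_0)$ is $\delta_\tau^2$-sub-Gaussian given $T=\tau$.

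(b) The training loss $L_t(U|S_0)$ is $\sigma^2$-sub-Gaussian.

By (P2) and (P1), the underlying laws are $P_{W|\tau}P_{Z|\tau}$ and $P_UP'_S$. This is therefore exactly [1, Assumption 3.1]. We do not impose the absolute continuity condition [1, Assumption 3.2], since it holds whenever $D(P_S\|P'_S)$ is finite.

**Lemma 3.1.** *Let $A,B,B'$ be random variables, with $B'$ independent of $A$ and taking values in the same space as $B$. Suppose that $f(A,B')$ is $\nu^2$-sub-Gaussian and that $K=I(A;B)+D(P_B\|P_{B'})$ is finite. Then $f(A,B)$ is integrable, and*

$$
\big|\mathbb Ef(A,B)-\mathbb Ef(A,B')\big|\le\sqrt{2\nu^2K}. \tag{5}
$$

*Proof:* See Appendix A. ∎

The two terms of $K$ correspond to the two effects of replacing $B$ by $B'$: the dependence on $A$ is removed, and the marginal law may change.

### B. Bound on the Average Transfer Meta-Generalization Gap

Add and subtract $\mathbb E\,L_t(U|S_0)$ in the mean of (3), and use (4). When the means are finite, this gives

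$$
\mathbb E\,\Delta\mathcal L'(U|S_{1:N})
=\sum_{i=1}^N\omega_i\,\mathbb E\big[L_t(U|S_0)-L_t(U|S_i)\big]
+\frac1M\sum_{j=1}^M\mathbb E\big[l(W,Z_0)-l(W,Z_j)\big]. \tag{6}
$$

Each bracket replaces one variable by its counterpart with index $0$. Applying Lemma 3.1 to each bracket yields the main theorem.

**Theorem 3.1** ([1, Thm. 3.1])**.** *Under Assumption 3.1,*

$$
\begin{aligned}
\big|\mathbb E\,\Delta\mathcal L'(U|S_{1:N})\big|\le{}&
\frac{\alpha}{\beta N}\sum_{i=1}^{\beta N}\sqrt{2\sigma^2\big(D(P_S\|P'_S)+I(U;S_i)\big)}\\
&+\frac{1-\alpha}{(1-\beta)N}\sum_{i=\beta N+1}^{N}\sqrt{2\sigma^2I(U;S_i)}\\
&+\mathbb E_{\tau\sim P'_T}\Big[\frac1M\sum_{j=1}^M\sqrt{2\delta_\tau^2I(W;Z_j|T=\tau)}\Big].
\end{aligned} \tag{7}
$$

*More generally, for any joint law of $S_{1:N}$ and any nonnegative weights $\omega_i$ summing to one, the left side is at most*

$$
\varepsilon(U):=\sum_{i=1}^N\omega_i\sqrt{2\sigma^2\big(I(U;S_i)+D(P_{S_i}\|P'_S)\big)}
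+\frac1M\sum_{j=1}^M\mathbb E_{\tau\sim P'_T}\sqrt{2\delta_\tau^2I(W;Z_j|T=\tau)}. \tag{8}
$$

*Proof:* See Appendix B. ∎

Taking $\omega_i=1/N$ and $P_{S_i}=P_S$ in (8) gives the source-only case $\alpha=\beta=1$. If also $P_T=P'_T$, it gives the individual-task bound of [7].

*Remark 3.1.* For bounded $f$, Lemma 3.1 is itself a case of (7). Take $M=1$, $N=2$, $\beta=1/2$ and $\alpha=1$. Let every sample equal its task, with $P_T=P_B$ and $P'_T=P_{B'}$. Draw $U$ from $P_{A|B=S_1}$, set $W=U$, and let $l$ be $f$ plus a constant. Then (7) becomes (5). Every proof of the theorem thus establishes this case of the lemma. Beyond the lemma, our proof needs only (6) and the triangle inequality.

An alternative hypothesis is considered in [1, Assumption 3.3].

**Assumption 3.2.** For all $w$ and $\tau$, the loss $l(w,Z)$ is $\delta_\tau^2$-sub-Gaussian under $Z\sim P_{Z|\tau}$. For all $u$, the loss $L_t(u|S_0)$ is $\sigma^2$-sub-Gaussian.

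This hypothesis does not by itself make the average losses finite, so we state that requirement explicitly.

**Corollary 3.2.** *Theorem 3.1 also holds under Assumption 3.2, provided that at least one of $\mathbb E\,L_t(U|S_0)$ and $\mathbb E\,\mathcal L_t(U|S_{1:N})$ is finite.*

*Proof:* See Appendix C. ∎

### C. Bound on the Transfer Excess Meta-Risk

*Empirical meta-risk minimization* outputs a minimizer $\hat U$ of $\mathcal L_t(\cdot|S_{1:N})$. Let $u^*$ minimize $\mathcal L'_g$. As in [1], both minimizers are assumed to exist. The constant $u^*$ is itself a meta-learner, with $I(u^*;S_i)=0$, so it needs no separate analysis.

**Corollary 3.3** ([1, Thm. 3.5])**.** *Under Assumption 3.2, in the setting of Section II,*

$$
\mathbb E\big[\mathcal L'_g(\hat U)-\mathcal L'_g(u^*)\big]\le\varepsilon(\hat U)+\varepsilon(u^*), \tag{9}
$$

*where $\varepsilon(\hat U)$ is the right side of (7) for $U=\hat U$, and*

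$$
\varepsilon(u^*)=\alpha\sqrt{2\sigma^2D(P_S\|P'_S)}+\frac1M\sum_{j=1}^M\mathbb E_{\tau\sim P'_T}\sqrt{2\delta_\tau^2I(W;Z_j|T=\tau,u^*)}.
$$

*Proof:* See Appendix C. ∎

## IV. Example

The proof of Lemma 3.1 chooses its parameter $\lambda$ after averaging, so $\lambda$ is deterministic. The proofs of the PAC-Bayesian and single-draw bounds [1, Thms. 4.1 and 5.1] instead choose $\lambda$ as a function of the data, after applying Markov's inequality for a fixed $\lambda$. Hellström and Durisi identified and repaired this step in their work on conventional learning [17]. We show that the two statements in the arXiv version of [1] are false. We make no claim about the journal version.

### A. Setting

Both theorems assume the first half of Assumption 3.2, and that the per-task test loss is $\sigma^2$-sub-Gaussian in the target environment. They also require $P_T\ll P'_T$ and absolute continuity of the learners with respect to their priors.

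Take $N=2$, $\beta=1/2$ and $\alpha=1$, and let the model and hyperparameter spaces be singletons. All terms involving priors then vanish. Both theorems assert that, with probability at least $1-\delta$,

$$
|\Delta\mathcal L'|\le\sqrt{2\sigma^2\Big(\log\frac{P_T(T_1)}{P'_T(T_1)}+\log\frac2\delta\Big)}+\sqrt{\frac{2\delta_{T_1}^2}{M}\log\frac4\delta}, \tag{10}
$$

where $T_1\sim P_T$ is the source task.

Fix $\delta\in(0,1)$ and $R\ge3/\delta$. Tasks lie in $[-R,R]$, every sample equals its task, and $l(w,z)=R+z$. We may therefore take $\delta_\tau=0$. Let $P_T$ be uniform, and let $P'_T$ have density $e^{-\tau^2/2}/C$ on $[-R,R]$, where $C<\sqrt{2\pi}<3$ is the normalizing constant.

Among intervals of a given length, the centered one has the largest Gaussian mass. Hence

$$
\mathbb E_{P'_T}e^{\lambda T}=\frac{e^{\lambda^2/2}}{C}\int_{-R}^Re^{-(t-\lambda)^2/2}\,dt\le e^{\lambda^2/2}.
$$

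The per-task test loss is $R+T$, so all hypotheses hold with $\sigma=1$.

### B. Evaluation

Here $\mathcal L'_g=R$ and $\mathcal L_t=R+T_1$. The log-likelihood ratio equals $T_1^2/2+\log(C/(2R))$. Thus (10) reads

$$
|T_1|\le\sqrt{T_1^2-2\log(R\delta/C)}. \tag{11}
$$

Since $R\delta>C$, no value of $T_1$ satisfies (11).

Counting a negative radicand as a success does not rescue the claim, because the probability of that event tends to zero as $R\to\infty$. Requiring $\delta_\tau>0$ does not help either. Wherever the radicand is nonnegative, (11) fails by at least $R^{-1}\log(R\delta/C)$. This exceeds the last term of (10) when $\delta_\tau=1$ and $M$ is large.

## V. Conclusions

The average transfer meta-generalization gap is a weighted sum of replacement costs, and one elementary inequality bounds them all. This proves the main theorem of [1] with its original constants, and the excess-risk bound follows by applying the result to two meta-learners. The two high-probability theorems cannot be proved without changing their statements.

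## Appendix A: Proof of Lemma 3.1

Subtract a constant from $f$ so that $\mathbb Ef(A,B')=0$. Since $K<\infty$, the law of $(A,B)$ has the density

$$
r(a,b)=\frac{dP_{A,B}}{d(P_AP_B)}(a,b)\,\frac{dP_B}{dP_{B'}}(b)
$$

with respect to the law $P_AP_{B'}$ of $(A,B')$. By the definitions of MI and KL divergence, $\log r(A,B)$ is integrable with mean $K$.

For real $\lambda$, put $X=\lambda f(A,B)-\lambda^2\nu^2/2-\log r(A,B)$. Sub-Gaussianity gives

$$
\mathbb Ee^X=\int_{\{r>0\}}e^{\lambda f-\lambda^2\nu^2/2}\,d(P_AP_{B'})\le1.
$$

Now use $X\le e^X-1$. For $\lambda=\pm1$, it bounds $\pm f(A,B)$ above by integrable variables, so $m=\mathbb Ef(A,B)$ exists and is finite. For every $\lambda$, it gives $\mathbb EX\le0$, that is,

$$
\lambda m-\lambda^2\nu^2/2\le K.
$$

Substituting $\lambda=m/\nu^2$ yields $m^2\le2\nu^2K$. If $\nu=0$, letting $\lambda\to\pm\infty$ gives $m=0$. ∎

## Appendix B: Proof of Theorem 3.1

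We may assume $\varepsilon(U)<\infty$. By (P1), Lemma 3.1 applies to $(A,B,B')=(U,S_i,S_0)$ and $f=L_t$ whenever $\omega_i>0$. It gives

$$
\big|\mathbb E\,L_t(U|S_0)-\mathbb E\,L_t(U|S_i)\big|\le\sqrt{2\sigma^2\big(I(U;S_i)+D(P_{S_i}\|P'_S)\big)}. \tag{12}
$$

By (P2), it applies conditionally on $T=\tau$, for almost every $\tau$, to $(A,B,B')=(W,Z_j,Z_0)$ and $f=l$. The divergence term is zero, so

$$
\big|\mathbb E[\,l(W,Z_0)-l(W,Z_j)\mid T=\tau\,]\big|\le\sqrt{2\delta_\tau^2I(W;Z_j|T=\tau)}. \tag{13}
$$

The mean of $L_t(U|S_0)$ is finite by assumption. By (4) and $l\ge0$, so are the means of $l(W,Z_j)$ for $j\ge1$. Inequalities (12) and (13) then make the remaining means in (6) finite.

Average (13) over $\tau$ and insert both estimates into (6). The triangle inequality gives the bound (8). With the laws and weights of Section II, this is (7). ∎

## Appendix C: Proofs of Corollaries 3.2 and 3.3

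*Corollary 3.2.* Assume $\varepsilon(U)<\infty$. In both applications in Appendix B, the variable $f(a,B')$ is now $\nu^2$-sub-Gaussian for each fixed $a$. Put $c(a)=\mathbb Ef(a,B')$. Conditioning on $A$ shows that $f(A,B')-c(A)$ is $\nu^2$-sub-Gaussian, so Lemma 3.1 applies to $f-c$.

In particular, $f(A,B)-c(A)$ and $f(A,B')-c(A)$ are both integrable. If one of $f(A,B)$ and $f(A,B')$ is integrable, then so are the other and $c(A)$. The mean of $c(A)$ cancels, and (5) holds for $f$.

Either finiteness hypothesis therefore makes $L_t(U|S_0)$ integrable. By (4), each $l(W,Z_j)$ with $j\ge1$ is then integrable, also conditionally on almost every $\tau$. Hence (12) and (13) hold, and the rest of Appendix B is unchanged. ∎

*Corollary 3.3.* Assume that the right side of (9) is finite. Since $L_t(u^*|S_0)$ is integrable, Corollary 3.2 applies to $u^*$, and its proof shows that $\mathcal L_t(u^*|S_{1:N})$ is integrable. We have $0\le\mathcal L_t(\hat U|S_{1:N})\le\mathcal L_t(u^*|S_{1:N})$, so the corollary also applies to $\hat U$. The same comparison gives

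$$
\mathcal L'_g(\hat U)-\mathcal L'_g(u^*)\le\Delta\mathcal L'(\hat U|S_{1:N})-\Delta\mathcal L'(u^*|S_{1:N}),
$$

a standard step also used in [1], [12]. Taking expectations proves (9). ∎

## References

[1] S. T. Jose, O. Simeone, and G. Durisi, "Transfer meta-learning: Information-theoretic bounds and information meta-risk minimization," arXiv:2011.02872, 2020. Journal version: *IEEE Trans. Inf. Theory*, vol. 68, no. 1, pp. 474–501, 2022.

[2] J. Baxter, "A model of inductive bias learning," *J. Artif. Intell. Res.*, vol. 12, pp. 149–198, 2000.

[3] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[4] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *Proc. NIPS*, 2017.

[5] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, 2020, arXiv:1901.04609.

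[6] X. Wu, J. H. Manton, U. Aickelin, and J. Zhu, "Information-theoretic analysis for transfer learning," arXiv:2005.08697, 2020.

[7] S. T. Jose and O. Simeone, "Information-theoretic generalization bounds for meta-learning and applications," *Entropy*, vol. 23, no. 1, art. 126, 2021.

[8] F. Hellström and G. Durisi, "Generalization bounds via information density and conditional information density," *IEEE J. Sel. Areas Inf. Theory*, 2020, arXiv:2005.08044.

[9] Q. Chen, C. Shui, and M. Marchand, "Generalization bounds for meta-learning: An information-theoretic analysis," arXiv:2109.14595, 2021.

[10] F. Hellström and G. Durisi, "Evaluated CMI bounds for meta learning: Tightness and expressiveness," in *Proc. NeurIPS*, 2022.

[11] W. Wen, T. Gong, Y. Dong, Z. Gao, and Y.-J. Liu, "A unified information-theoretic framework for meta-learning generalization," arXiv:2501.15559, 2025.

[12] X. Liu, "An information-theoretic analysis of OOD generalization in meta-reinforcement learning," arXiv:2510.23448, 2025.

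[13] S. G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *J. Funct. Anal.*, vol. 163, pp. 1–28, 1999.

[14] K. P. Tran, "Human-centered learning mechanics: Observable entropy control under protected-risk constraints," arXiv:2605.22940, 2026.

[15] Y. Chu and M. Raginsky, "A unified framework for information-theoretic generalization bounds," in *Proc. NeurIPS*, 2023.

[16] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, pp. 499–526, 2002.

[17] F. Hellström and G. Durisi, "Corrections to 'Generalization bounds via information density and conditional information density'," *IEEE J. Sel. Areas Inf. Theory*, 2021.
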